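# A Sharp Label Threshold for Rare Cases in Gaussian Data, Attained by Infinitely Imbalanced Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When one class is rare and labels are expensive, a common practice is to label the case that the current model ranks highest, refit, and repeat. We compare this greedy rule, fit by infinitely imbalanced logistic regression, with all adaptive strategies. The pool has $N$ Gaussian vectors in $\mathbb R^d$ with known mean and covariance, and the response is logistic, probit or a noiseless half-space. The rare class has prevalence $\pi$ and its mean lies at Mahalanobis distance $\Delta$. We take a limit in which $\Delta$ and $L=\log(N\pi/d)$ diverge, $\Delta^4L=o(d)$, and two mild growth conditions hold. Under an isotropic Gaussian prior on the coefficients there is a sharp threshold at $B_*=d/(\pi\Delta^4L)$ labels. With $(1-\varepsilon)B_*$ labels, every strategy finds $o(d)$ rare cases and every estimate is asymptotically orthogonal to the true coefficient vector. With $(1+\varepsilon)B_*$ labels the greedy rule finds at least $d$ rare cases, and a greedy run followed by one step of negligible cost recovers the direction. At every fixed fraction of $B_*$ below one, the greedy rule is optimal to first order both for finding rare cases and for estimation.

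**Keywords:** active learning, active search, fraud detection, rare events, relevance feedback

## 1. Introduction

In fraud detection, drug screening and document review, predictors are cheap, labels are expensive, and few cases have $Y=1$. Owen (2007) showed that logistic regression has a simple limit in such problems. If the common class is $N(\mu_0,\Sigma_0)$ and its sample size tends to infinity, the slope tends to
$$\beta=\Sigma_0^{-1}(\bar x-\mu_0), \tag{1}$$
where $\bar x$ is the average of the rare cases. In his Section 6.2 he suggested spending labels on cases with large $x'\beta$, on the grounds that the cases most likely to be rare should also be nearly the most informative.

That suggestion needs justification. A greedy rule never explores, and the rare cases that it finds are biased towards its own errors. Formula (1) also ignores which cases were inspected and found to be common. A competitor could use all of that information, study the whole pool, and plan many steps ahead.

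We show that for a well separated rare class in a high dimensional Gaussian pool, none of this helps to first order while the direction is being learned. Let $\pi$ be the prevalence, $\Delta$ the Mahalanobis distance from the pool mean to the rare class mean, and $L=\log(N\pi/d)$. Put
$$k_*=\frac{d}{2\Delta^4L},\qquad B_*=\frac{2k_*}{\pi}=\frac{d}{\pi\Delta^4L}.$$
The main result (Theorems 7 and 10) holds under the growth conditions (3) below, with a Gaussian prior on the coefficients. For $m$ between a fixed multiple of $k_*$ and $d$, the least number of labels with which any strategy can find $m$ rare cases is asymptotic to
$$B(m)=\frac1\pi\int_0^m e^{-\sqrt{k/k_*}}\,dk=B_*\Big\{1-\big(1+\sqrt{m/k_*}\big)e^{-\sqrt{m/k_*}}\Big\}, \tag{2}$$
and the greedy rule attains it. Because $B(m)$ is bounded, the number of discoveries explodes as the budget passes $B_*$. Theorem 11 shows that the same budget separates vanishing correlation with the true coefficient vector from consistent estimation of its direction. Below $B_*$, the greedy rule also achieves the largest possible correlation, to first order.

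The outline of the paper is as follows. Section 2 explains and tabulates (2). Section 3 gives the model, the conditions and some lemmas. Section 4 proves the main results. Section 5 applies them to active learning of half-spaces, and Section 6 discusses their scope.

We end this introduction with related work. Ranking by the mean of the relevant cases goes back to Rocchio (1971). Labelling the top ranked cases is called relevance sampling by Lewis and Gale (1994) and continuous active learning by Cormack and Grossman (2014). See Silcock and Löwe (2026) for a recent study of rare document classes. For general priors, Garnett et al. (2012) show that myopic search can be arbitrarily worse than looking ahead. Zhou et al. (2025) give an active learner for logistic regression that is competitive up to polynomial factors.

In bandit problems, Bastani et al. (2021) show that greedy rules can succeed when fresh contexts supply the exploration. Deshpande and Montanari (2012) find square root growth of the reward per step in high dimensional linear bandits, up to constants. Rajaraman et al. (2024) bound the burn-in cost of nonlinear ridge bandits by differential equations.

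The closest result is that of Diakonikolas et al. (2024). For Gaussian half-spaces they prove a lower bound of $d/(\pi\log N)$ labels, up to logarithmic factors. We borrow their idea of bounding the chance that nearly orthogonal points are all rare and then counting histories. Under (3) we determine the logarithmic factors and the constant, allow noisy responses, and identify a rule that attains the bound.

## 2. Numerical Examples

Here is a heuristic for (2). Standardize the pool to $N(0,I)$. The average of $k$ rare cases has signal $\Delta$ and noise of length $\sqrt{d/k}$, so its cosine with the true direction is about $\rho=\Delta\sqrt{k/d}$. The top unlabelled cases lie about $\sqrt{2L}$ standard deviations out along this average. They are rare with probability about
$$\pi\exp(\Delta\rho\sqrt{2L})=\pi\exp\big(\sqrt{k/k_*}\big).$$
Adding the waiting times gives (2).

| Rare cases found $/k_*$ | Labels used $/B_*$ | Hit rate $/\pi$ | Found by random labelling $/k_*$ |
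|---|---|---|---|
| 1 | 0.2642 | 2.7 | 0.53 |
| 4 | 0.5940 | 7.4 | 1.19 |
| 9 | 0.8009 | 20.1 | 1.60 |
| 25 | 0.9596 | 148.4 | 1.92 |
| 100 | 0.9995 | 22026.5 | 2.00 |

Table 1: Values of the limiting curve (2). The last column is the yield of the same budget spent at random.

Table 1 shows that most of the budget goes on the earliest discoveries. The heuristic ignores selection bias and depletion of the pool, and it says nothing about other strategies. The proofs deal with these three matters.

## 3. Notation

The pool consists of $N$ independent pairs $(X_i,Y_i)$. The predictors are Gaussian with known mean and nonsingular covariance. After standardizing, their distribution is $F=N(0,I_d)$. The response satisfies
$$\Pr(Y=1\mid X=x)=p(\theta'x),$$
where $p$ is nondecreasing and both $p$ and $1-p$ are log-concave. This includes logistic and probit models with any intercept and positive slope, and the step function $p(s)=1\{s>c_0\}$. The slope is absorbed into $p$, so that $\|\theta\|$ is one or nearly one.

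Let $Z$ be standard normal, with density $\varphi$, distribution function $\Phi$ and $\bar\Phi=1-\Phi$. Put $\pi=Ep(Z)$, let $\nu$ be the distribution with density $p\varphi/\pi$, and let $\Delta$ be its mean. When $\|\theta\|=1$, a rare case is $s\theta+\xi$ with $s\sim\nu$ and $\xi$ an independent standard Gaussian vector in $\theta^\perp$. Call this distribution $F_1$. The pool has $n_1$ rare cases, and we write
$$n=N\pi,\qquad L=\log(n/d),\qquad z=\sqrt{2L}.$$

A *strategy* sees all the predictors and requests labels one at a time. It may know $p$, randomize, and use unlimited computation. Let $T(m)$ be the number of labels that it has requested when it finds its $m$th rare case.

The *greedy rule* labels cases in random order until it finds a rare one. After that it always labels the unlabelled case with the largest $x'\bar x$, where $\bar x$ is the average of the rare cases found so far. This is ranking by (1), with the pool distribution standing in for the common class. It has no tuning parameters and does not use $p$.

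### 3.1 Known Results

We use the following standard facts.

**(G1)** If a set has standard Gaussian measure $\Phi(a)$, then its $\delta$-neighborhood has measure at least $\Phi(a+\delta)$ (Borell, 1975).

**(G2)** Call a distribution *strongly log-concave* if its density is the standard Gaussian density times a log-concave function. Marginals inherit this property. Such a distribution is the image of the standard Gaussian under a 1-Lipschitz map, which is nondecreasing in dimension one. Its covariance is at most $I$, and $Ee^{\lambda(f-Ef)}\le e^{\lambda^2/2}$ for every 1-Lipschitz $f$. See Caffarelli (2000) and Saumard and Wellner (2014). Both $\nu$ and $F_1$ are strongly log-concave.

**(G3)** The largest singular value of a $k\times D$ standard Gaussian matrix exceeds $\sqrt D+\sqrt k+y$ with probability at most $e^{-y^2/2}$. For $k\le D$, the smallest falls below $\sqrt D-\sqrt k-y$ with probability at most $e^{-y^2/2}$ (Davidson and Szarek, 2001).

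**(G4)** A centered process with sub-Gaussian increments has expected maximum $O(1)$ if its index set has diameter $O(1)$ and $\delta$-covering numbers $O(1+\delta^{-2})$. This is a case of Dudley's inequality (Vershynin, 2018).

### 3.2 Growth Conditions

We consider any sequence of problems $(d,N,p)$ with
$$\Delta\to\infty,\qquad \Delta^4L=o(d),\qquad \log\Delta=o(\sqrt L),\qquad \log\log n=o(\Delta). \tag{3}$$
The first condition says that the classes are well separated. The second says that $k_*\to\infty$. The last two say that the number of rare cases is neither very close to $d$ nor doubly exponential in $\Delta$. For given $n$ there is no upper limit on $N$, so the imbalance can be arbitrarily severe.

We will often use
$$\Delta^2z\sqrt{k/d}=\sqrt{k/k_*},\qquad \log(n/k_*)\sim\log(N/B_*)\sim L .$$
Constants $c,C$ may depend on other fixed constants, but not on the problem or the strategy. We omit integer parts.

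### 3.3 Technical Lemmas

**Lemma 1** *(a) We have $E_\nu e^{(s-\Delta)^2/4}\le\sqrt2$, $\pi\le e^{-\Delta^2/2}$ and $p(\Delta/3)=o(\pi)$.*

*(b) If $a=O(1/\Delta)$ and $\gamma=1+o(\Delta^{-2})$, then $\Lambda(s)=\varphi((s-a)/\gamma)/(\gamma\varphi(s))$ satisfies $e^{-a\Delta}\Lambda\to1$ in $L^2(\nu)$. In particular $Ep(a+\gamma Z)\sim\pi e^{a\Delta}$.*

**Proof:** By (G2), $E_\nu e^{(s-\Delta)^2/4}=Ee^{Z(s-\Delta)/\sqrt2}\le Ee^{Z^2/4}=\sqrt2$. By Jensen's inequality, $e^{\Delta^2}\le E_\nu e^{\Delta s}\le e^{\Delta^2/2}/\pi$. By monotonicity of $p$,
$$p(\Delta/3)\,\varphi(\Delta/3+1)\le\pi\,\nu(-\infty,\Delta/3+1]\le\pi e^{-(2\Delta/3-1)^2/2}.$$
This proves (a). Expanding the square gives $|\log\Lambda(s)-a\Delta|\le o(1)(1+(s-\Delta)^2)$, so (b) follows from (a). $\square$

Part (b) shows that replacing $p(s)$ by $p(\gamma s)$ changes $\pi$ and $\Delta$ by factors $1+o(1)$. Thus whenever $\|\theta\|=1+o(\Delta^{-2})$, we may absorb $\|\theta\|$ into $p$ without changing (2) to first order. Part (a) and (3) give $d=o(B_*)$.

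The greedy rule inspects a union of many half-spaces. The next lemma says that such a union is at least as rich in rare cases as one half-space of the same measure at the worst of their angles.

**Lemma 2** *Let $\|\theta\|=1$, $0\le\rho<1$ and $\sigma=\sqrt{1-\rho^2}$. Let $U$ be a finite union of half-spaces $\{v_j'x\ge t_j\}$ with $\|v_j\|=1$ and $v_j'\theta\ge\rho$. If $F_1(U)\le\nu[s_0,\infty)\,\bar\Phi(\zeta)$, then*
$$F(U)\le\bar\Phi(\rho s_0+\sigma\zeta).$$

**Proof:** Let $U(s)=\{\xi\in\theta^\perp:s\theta+\xi\in U\}$ have Gaussian measure $G(s)$. The set $U(s+\delta)$ contains the $\delta\rho/\sigma$-neighborhood of $U(s)$. By (G1), $\Phi^{-1}(G(s))-\rho s/\sigma$ is nondecreasing.

Write $F(U)=\bar\Phi(t)$ and $G_0(s)=\Phi((\rho s-t)/\sigma)$. Then $\int(G-G_0)\varphi=0$, and $G-G_0$ changes sign at most once, from negative to positive. Since $p$ is nondecreasing, $\int(G-G_0)p\varphi\ge0$. Hence
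$$F_1(U)\ge\int G_0\,d\nu\ge\nu[s_0,\infty)\,\bar\Phi((t-\rho s_0)/\sigma),$$
and so $t\ge\rho s_0+\sigma\zeta$. $\square$

We mostly need the following case. Suppose that $c\le\lambda\le\Delta$, $\rho\sim\lambda/(\Delta z)$, and $F_1(U)\le q$ with $\log(1/q)\sim L$. Then
$$F(U)\le(1+o(1))\,q\,e^{-(1-o(1))\lambda}. \tag{4}$$
To see this, take $s_0=\Delta-\sqrt\Delta$ and solve $\nu[s_0,\infty)\bar\Phi(\zeta)=q$. Then $\nu[s_0,\infty)\to1$ and $\zeta\sim z$. Also $\rho s_0+\sigma\zeta-\zeta\ge\rho s_0-\rho^2\zeta\sim\lambda/z$. Now use $\bar\Phi(\zeta+\delta)\le\bar\Phi(\zeta)e^{-\zeta\delta}$ for $\delta\ge0$.

The third lemma controls every subset that a strategy might select. Put
$$y(k,M)^2=2k\log(eM/k)+4\log M.$$
This is at most $6k\log(eM/k)$, and it is asymptotic to $2k\log(eM/k)$ when $k\to\infty$. Also $y(k,M)^2/k$ decreases in $k$. For a set $J$ of cases, let $G_J$ be the matrix $(x_i'x_j/d)_{i,j\in J}$.

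**Lemma 3** *(a) With probability at least $1-1/N$, for all $k$, every matrix formed from $k$ pool vectors has operator norm at most $\sqrt d+\sqrt k+y(k,N)$.*

*(b) Let $\|\theta\|=1$. With probability $1-O(1/n)$ we have $n/2\le n_1\le2n$ and, for all $k$ and every set $J$ of $k$ rare cases $x_i=s_i\theta+\xi_i$,*
$$\Big\|\sum_J\xi_i\Big\|\le\sqrt{kd}+\sqrt k\,y(k,n_1). \tag{5}$$
*On the same event, if $k=\lambda^2k_*$ with $c\le\lambda\le\min(\Delta,z)$, then*
$$\|G_J-I\|\le C\lambda/\Delta^2,\qquad\Big|\sum_Js_i\Big|\le Ck(\Delta+z). \tag{6}$$

**Proof:** We have $\sum_k\binom Mk e^{-y(k,M)^2/2}\le1/M$, so (a) follows from (G3).

For (b), condition on $n_1$, which lies in $[n/2,2n]$ with probability $1-O(1/n)$, and write $y=y(k,n_1)$. For each $J$, each of the following fails with probability at most $2e^{-y^2/2}$:

- inequality (5), by Gaussian concentration;
- for $k<d$, the bounds $\sqrt{d-1}\pm(\sqrt k+y)$ on the singular values of $(\xi_i)_{i\in J}$, by (G3);
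- the bound $\sum_J(s_i-\Delta)^2\le3y^2$, by Lemma 1(a) and Markov's inequality.

The same union bound makes them hold for all $J$. They imply $\|G_J-I\|\le C(y/\sqrt d+y^2/d+k\Delta^2/d)$ and $|\sum_Js_i|\le k\Delta+y\sqrt{3k}$. For the stated $k$ we have $y\sim z\sqrt k$, $y/\sqrt d\sim\lambda/\Delta^2$ and $k\Delta^2/d=\lambda^2/(\Delta z)^2$. This gives (6). $\square$

The last lemma will bound a predictive probability in terms of a posterior mean.

**Lemma 4** *Let $\gamma=1+o(\Delta^{-2})$, and let $\psi$ be nondecreasing and 1-Lipschitz with $E\psi(\gamma Z)=0$. If $w\le a/\Delta$ with $0\le a\le C$, then*
$$Ep(w+\psi(\gamma Z))\le(1+o(1))\pi e^a,$$
*uniformly in $\psi$, $w$ and $a$.*

**Proof:** Put $u_0=\Delta/4$. For all $u$ we have $\psi(u)-u\ge\psi(u_0)-u_0-(u-u_0)_+$. Taking expectations at $u=\gamma Z$ gives $\psi(u_0)-u_0\le E(\gamma Z-u_0)_+=o(1/\Delta)$. Therefore $\psi(u)\le\max(u,u_0)+o(1/\Delta)$ for all $u$. The expectation is then at most $Ep(a/\Delta+o(1/\Delta)+\gamma Z)+p(\Delta/3)$, and Lemma 1 applies. $\square$

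## 4. Main Results

### 4.1 The Greedy Rule

In this subsection $\|\theta\|=1$. Let $x_{(1)},x_{(2)},\dots$ be the rare cases in order of discovery. Let $S_k$ be the sum of the first $k$, and put
$$v_k=S_k/\|S_k\|,\qquad\rho_k=\theta'v_k,\qquad H_k=\{x:v_k'x\ge v_k'x_{(k+1)}\}.$$
To describe the random start, give each case an independent uniform mark as an extra coordinate. Let $H_0$ be the region where the mark is at least that of $x_{(1)}$. The cases labelled by the time of the $k$th discovery are exactly those in $A_k=H_0\cup\dots\cup H_{k-1}$.

Given $n_1$ and the first $k$ discoveries, the other rare cases are independent draws from $F_1$ restricted to the complement of $A_k$. So $F_1(A_{k+1}\setminus A_k)/F_1(A_k^c)$ is the minimum of $n_1-k$ uniform variables. The numbers $F_1(A_k)$ are therefore distributed as uniform order statistics, and for fixed $\varepsilon>0$,
$$\max_{\varepsilon k_*\le k\le n_1}|nF_1(A_k)/k-1|\to0\quad\text{in probability.} \tag{7}$$

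The sets $A_k$ depend only on the rare cases, and the distribution of a common case is at most $F/(1-\pi)$. Binomial concentration then shows, for any deterministic $M\to\infty$, that
$$\Pr\{NF(A_k)\le M\}\to1\quad\text{implies}\quad T(k)\le k+(1+o_p(1))M. \tag{8}$$

Call a set *increasing* if it is closed under adding positive multiples of $\theta$. The set $H_0$ is increasing, and so is $H_k$ when $\rho_k\ge0$. For increasing $A$ and nonincreasing $f$, Chebyshev's association inequality gives
$$F(A)\le F_1(A),\qquad\int_Af(\theta'x)\,dF_1\le F_1(A)\,E_\nu f. \tag{9}$$

**Lemma 5** *With probability tending to one, $\rho_k>0$ for all $k\ge1$ and*
$$\frac{\sqrt{1-\rho_k^2}}{\rho_k}\le\frac{1+o(1)}{\Delta}\Big(\sqrt{d/k}+\frac{y(k,n_1)}{\sqrt k}\Big). \tag{10}$$
*Consequently, for fixed $\varepsilon>0$ and all $k\ge\varepsilon k_*$,*
$$\rho_k\ge(1-o(1))\frac{\min(\sqrt{k/k_*},\,\Delta)}{\Delta z}. \tag{11}$$

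**Proof:** Let $f(s)=(\Delta-\sqrt\Delta-s)_+$, so that $E_\nu f\le e^{-\Delta/2}$ by (G2). Let $\tau$ be the first $k$ with $\rho_k<0$. Condition on $n_1$ and take $k<n_1$.

Delete rare case $i$, rerun the rule, and let $A^{(i)}$ be the union of the increasing sets among the first $k$ sets $H_j$ of that run. The two runs agree until case $i$ is found. So if $i$ is among the first $\min(k,\tau)$ discoveries, then $x_i\in A^{(i)}$. The set $A^{(i)}$ is independent of $x_i$ and has $EF_1(A^{(i)})\le k/n_1$. Applying (9) and summing over $i$ gives
$$E\sum_{j\le\min(k,\tau)}f(\theta'x_{(j)})\le ke^{-\Delta/2}.$$
This also holds trivially for $k=n_1$.

Apply Markov's inequality at $k=n_1$ and at the powers of two. Outside an event of probability $O(e^{-\Delta/2}\log n)+o(1)=o(1)$, the sum is at most $k$ for every $k$. Then $\theta'S_k\ge k(\Delta-\sqrt\Delta-1)>0$ for all $k\le\tau$, so $\tau$ is never reached. Combining this with (5) proves (10). For $k\ge\varepsilon k_*$ the right side of (10) is at most $(1+o(1))\Delta z(\sqrt{k_*/k}+\Delta^{-2})$, which gives (11). $\square$

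The next lemma shows that the direction turns quickly enough for depletion to be negligible.

**Lemma 6** *Fix $0<a<b<\infty$, and let $U$ be the union of $H_j$ over $ak_*\le j<bk_*$. Then $nF_1(U)\le(b-a+o_p(1))k_*$.*

**Proof:** Fix $0<\eta<a/2$, and let $U'$ be the union of $H_i$ over $\eta k_*\le i<(a-\eta)k_*$. Then
$$U\subset(A_{bk_*}\setminus A_{(a-\eta)k_*})\cup A_{\eta k_*}\cup(U\cap U').$$
By (7) the first two sets have total measure $(b-a+2\eta+o_p(1))k_*/n$. It remains to show that $F_1(U\cap U')=o_p(k_*/n)$. We work on the events of Lemma 3(b) and Lemma 5, and where the maximum in (7) is small.

For $\eta k_*\le i\le j\le bk_*$, (6) gives
$$\rho_j=o(1),\qquad v_i'v_j=\sqrt{i/j}+o(1),\qquad\|v_i-v_j\|^2\le C(j-i)/k_*.$$
Write $H_j=\{v_j'(x-\Delta\theta)\ge t_j\}$. Since $\nu[\Delta-2,\infty)\ge1/2$,
$$\tfrac12\bar\Phi\Big((t_j+2)\big/\sqrt{1-\rho_j^2}\Big)\le F_1(H_j)\le2bk_*/n .$$
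Hence $t_j\ge(1-o(1))z$.

Let $V(x)$ be the maximum of $(v_i+v_j)'(x-\Delta\theta)$ over the indices $i$ of $U'$ and $j$ of $U$. On $U\cap U'$ we have $V\ge(2-o(1))z$. The function $V$ is $2(1-\delta)$-Lipschitz for a fixed $\delta>0$, and its mean under $F_1$ is $O(1)$ by (G4). By (G2),
$$F_1(U\cap U')\le\exp\{-(1-o(1))L/(1-\delta)^2\}=o(k_*/n).\qquad\square$$

For $0<r<1$ define $s_r$ by $\nu[s_r,\infty)=r$, and put $B_{\rm or}(r)=N\bar\Phi(s_r)$. This is the expected cost for an oracle that knows $\theta$ and labels the half-space $\{\theta'x\ge s_r\}$, which holds a fraction $r$ of the rare class.

**Theorem 7** *Assume (3), let $\|\theta\|=1$, and use the greedy rule.*

*(a) If $\varepsilon k_*\le m\le d$ for a fixed $\varepsilon>0$, then $T(m)\le(1+o_p(1))B(m)$.*

*(b) For fixed $0<r<r_1<1$ there is a constant $C=C(r,r_1)$ with*
$$T(rn)\le(1+o_p(1))\{B_*+C\,B_{\rm or}(r_1)\}.$$

**Proof:** (a) For $U$ as in Lemma 6, (11) and (4) give
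$$NF(U)\le\{(b-a)e^{-\sqrt a}+o_p(1)\}k_*/\pi.$$
By (7) and (9), $NF(A_{\eta k_*})\le(\eta+o_p(1))k_*/\pi$. Partition $[\eta,\kappa]$ into short intervals, add these bounds, and let $\eta$ and the mesh tend to zero. For each fixed $\kappa$ this yields
$$NF(A_{\kappa k_*})\le(1+o_p(1))B(\kappa k_*). \tag{12}$$

For $k=2^i\kappa k_*<d$, the union of $H_j$ over $k\le j<2k$ has $F_1$-measure at most $3k/n$ by (7). Applying (11) and (4) to these unions, with probability tending to one,
$$NF(A_d\setminus A_{\kappa k_*})\le\frac{Ck_*}{\pi}\sum_{i\ge0}2^i\kappa\,e^{-\sqrt{2^i\kappa}/2}+\frac{Cd}{\pi}e^{-\Delta/2},$$
where $C$ is absolute. The last term is $o(B_*)$ by (3), and the series tends to zero as $\kappa\to\infty$. Thus $NF(A_d)\le(1+o_p(1))B_*$.

Pass to a subsequence on which $m/k_*$ converges in $(0,\infty]$. The claim follows from this bound, (12), (8) and $d=o(B_*)$.

(b) Write $s=s_{r_1}$, so that $s=\Delta+O(1)$. For each $i\ge0$ with $k_i=2^{-i}rn\ge d$, let $U_i$ be the union of $H_j$ over $k_i/2\le j<k_i$. Define $\zeta_i$ by $r_1\bar\Phi(\zeta_i)=2^{-i}(r+r_1)/2$, so that $\zeta_i=\sqrt{2i\log2}+O(1)$.

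With probability tending to one, (7) gives $F_1(U_i)\le r_1\bar\Phi(\zeta_i)$ for all these $i$. Since $\log n=o(d)$, the right side of (10) is at most $w_i/s$ on the $i$th block, where $w_i=3\zeta_i/2+C>0$. Lemma 2 gives $F(U_i)\le\bar\Phi(t_i)$ with $t_i=(s^2+w_i\zeta_i)/\sqrt{s^2+w_i^2}>0$. Now
$$t_i^2=s^2+\zeta_i^2-\frac{s^2(w_i-\zeta_i)^2}{s^2+w_i^2}\ge s^2+\zeta_i^2/2-C.$$
By Mills' ratio, $\sum_iF(U_i)\le C\bar\Phi(s)\sum_ie^{-\zeta_i^2/4}\le C\bar\Phi(s)$. Add the bound for $A_d$ and use (8), noting that $rn\le B_{\rm or}(r_1)$. $\square$

### 4.2 All Strategies

A lower bound must exclude strategies that happen to guess $\theta$. We therefore draw $\theta\sim N(0,I/d)$, independently of the predictors. Put $\gamma=1+k_*^{-1/4}\Delta^{-2}$. Gaussian concentration gives
$$\Pr\{|\|\theta\|-1|>\gamma-1\}\le2e^{-cL\sqrt{k_*}}, \tag{13}$$
and the same bound holds for $X/\sqrt d$. By the remark after Lemma 1, Theorem 7(a) holds under this prior too.

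Fix a strategy. By conditioning on its random choices we may take it to be deterministic. Fix $\kappa>0$, let $K=\kappa k_*$, and let $\bar B$ be the least power of two that is at least $B_*$. Put $\tau=\min(T(K),\bar B)$.

From here on, $x_t$ and $Y_t$ denote the $t$th case labelled, and $K_t=Y_1+\dots+Y_t$. Let $\bar\theta_t$ be the posterior mean of $\theta$ given all predictors and the first $\min(t,\tau)$ labels. It is a martingale.

Given the predictors, a *history* $\omega$ is a string of labels, and it determines which cases were requested. Let $P(\omega)$ be its probability. Call $\omega$ *regular* if its set $J$ of rare cases has $\|G_J-I\|\le C_0/\Delta^2$. By (13) and Lemma 3(b), we can choose $C_0$ so that the history at time $\tau$ is regular with probability $1-O(e^{-L})$. Its prefixes are then regular too.

**Lemma 8** *There is a constant $C_1\ge1$ such that every regular history with $k$ rare cases has $P(\omega)\le(C_1\pi)^k$. Moreover,*
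$$\max_{t\le\tau}\big\{\Delta z\|\bar\theta_t\|-\sqrt{K_t/k_*}\big\}\le o_p(1),\qquad E\|\bar\theta_\tau\|^2\le\frac{C}{\Delta^2z^2}. \tag{14}$$

**Proof:** Let $\omega$ be regular and put $W=(\theta'x_i)_{i\in J}$. Under the prior, $W\sim N(0,G_J)$, and its density is at most
$$\exp\{C(k+\|w\|^2)/\Delta^2\}\prod_i\varphi(w_i).$$
Using $\|w\|^2\le2k\Delta^2+2\|w-\Delta\mathbf 1\|^2$ and Lemma 1(a), we get
$$E\Big[e^{\|W-\Delta\mathbf 1\|^2/8}\prod_Jp(W_i)\Big]\le(C_1\pi)^k. \tag{15}$$
The likelihood of $\omega$ is at most $\prod_Jp(W_i)$, so the first claim follows.

For a history of length $t$ put $Q(\omega)=\pi^k(1-\pi)^{t-k}$. Along the observed histories, $Q/P$ is a nonnegative supermartingale that starts at one. So $R=\max_{t\le\tau}\log(Q/P)$ satisfies $\Pr(R>u)\le e^{-u}$.

Now let $\omega$ be the observed history at a time $t\le\tau$, and suppose that it is regular. Let $\chi$ be the component of $\bar\theta_t$ orthogonal to the rare cases in $\omega$. For fixed $\omega$, the variable $\chi'\theta$ is independent of $W$ under the prior. From (15) and $\pi\bar B\le CK$,
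$$E\Big[\exp\Big\{\frac{\|W-\Delta\mathbf 1\|^2}{8}+d\,\chi'\theta-\frac{d\|\chi\|^2}{2}\Big\}\,\Big|\,\omega\Big]\le\frac{(C_1\pi)^k}{P(\omega)}\le e^{CK+R}.$$
With $\bar W=E(W\mid\omega)$, Jensen's inequality gives
$$\|\bar W-\Delta\mathbf 1\|^2/8+d\|\chi\|^2/2\le CK+R.$$
Also $d\|\bar\theta_t\|^2=\bar W'G_J^{-1}\bar W+d\|\chi\|^2$. Therefore
$$\sqrt d\,\|\bar\theta_t\|\le(1+o(1))\Delta\sqrt{K_t}+C\sqrt{K+R}.$$
This proves the first part of (14), and it bounds the contribution of regular histories to the second. By the Jensen and Cauchy–Schwarz inequalities, irregular histories contribute at most $C(E\|\theta\|^4)^{1/2}e^{-L/2}=o(\Delta^{-2}z^{-2})$. $\square$

A short posterior mean could still point straight at a particular unlabelled case, and a strategy might try to arrange this. Fix $\eta>0$, and call request $t$ *exceptional* if
$$\|x_t\|>\gamma\sqrt d\qquad\text{or}\qquad\Delta\,\bar\theta_{t-1}'x_t>\sqrt{K_{t-1}/k_*}+\eta .$$
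Whether a request is exceptional is known before its label is seen.

**Lemma 9** *Up to time $\tau$ there are $o_p(\bar B)$ exceptional requests, and they find $o_p(K)$ rare cases.*

**Proof:** By (13) for $X/\sqrt d$, the whole pool has only $o_p(\bar B)$ vectors longer than $\gamma\sqrt d$. For the other kind of exception, we restrict all expectations to the event of Lemma 3(a) and let the strategy continue to time $\bar B$.

For $0\le t<\bar B$, let $t_\ell$ be $t$ rounded down to a multiple of $b_\ell=2^{-\ell}\bar B$. Fix a level $\ell_0$ and write
$$\bar\theta_t-\bar\theta_{t_{\ell_0}}=\sum_{\ell=\ell_0+1}^{\log_2\bar B}(\bar\theta_{t_\ell}-\bar\theta_{t_{\ell-1}}).$$
On each dyadic interval of length $b_\ell$ the $\ell$th term is constant. It is either zero or the martingale increment over the preceding interval. The cases requested in the interval form a matrix of squared norm at most $C\{d+b_\ell(L+\ell)\}$. Orthogonality of martingale increments and (14) give
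$$E\sum_t\{(\bar\theta_{t_\ell}-\bar\theta_{t_{\ell-1}})'x_{t+1}\}^2\le\frac{C\{d+b_\ell(L+\ell)\}}{\Delta^2L}.$$
By Minkowski's inequality,
$$\Big[\frac1{\bar B}E\sum_t\{\Delta(\bar\theta_t-\bar\theta_{t_{\ell_0}})'x_{t+1}\}^2\Big]^{1/2}\le C\sqrt{\frac d{\bar BL}}\,\log\bar B+C\sum_{\ell>\ell_0}\sqrt{\frac{1+\ell}{2^{\ell}}}.$$
The first term is at most $C\sqrt\pi\,\Delta^2\log(d/\pi)$. It tends to zero because $\pi\le e^{-\Delta^2/2}$ and $\log\log d=o(\Delta)$. Given $\delta>0$, we can therefore fix $\ell_0$ so that, with probability at least $1-\delta$, at most $\delta\bar B$ times $t$ have $\Delta(\bar\theta_t-\bar\theta_{t_{\ell_0}})'x_{t+1}>\eta/2$.

There are only $2^{\ell_0}$ vectors $\bar\theta_{t_{\ell_0}}$. By Lemma 3(a), any $b=\delta2^{-\ell_0}\bar B$ pool vectors form a matrix of norm at most $(1+o(1))z\sqrt b$. So for every vector $v$, fewer than $b$ cases have $v'x>(1+o(1))z\|v\|$. Apply this to each $\bar\theta_{t_{\ell_0}}$ and use (14). Apart from at most $\delta\bar B$ further times $t<\tau$,
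$$\Delta\,\bar\theta_{t_{\ell_0}}'x_{t+1}\le\sqrt{K_t/k_*}+o_p(1).$$
Since $\delta$ is arbitrary, the first claim follows.

For the second claim, fix $M>C_1$. Let $Q'$ be the law of histories in which an exceptional request is rare with probability $M\pi$ and any other is rare with probability $C_1\pi$. Consider a regular history at time $\tau$ with at most $\bar B/M$ exceptional requests, of which at least $\delta K$ are rare. By Lemma 8,
$$P(\omega)\le(C_1\pi)^k\le Q'(\omega)\,(C_1/M)^{\delta K}e^{2(C_1+1)\pi\bar B}.$$
The probabilities $Q'(\omega)$ of stopped histories sum to at most one, and $\pi\bar B\le CK$. For large fixed $M$, the total probability of these histories therefore tends to zero. $\square$

**Theorem 10** *Assume (3), and let $\theta\sim N(0,I/d)$. If $m\ge\varepsilon k_*$ for a fixed $\varepsilon>0$, then every sequence of strategies satisfies*
$$T(m)\ge(1-o_p(1))B(m).$$

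**Proof:** By monotonicity and a subsequence argument, it is enough to treat $m=K=\kappa k_*$.

Both $p$ and $1-p$ are log-concave, so the posterior of $\sqrt d\,\theta$ is strongly log-concave at every time. If $\|x_t\|\le\gamma\sqrt d$, then by (G2) the posterior law of $\theta'x_t$ before request $t\le\tau$ is that of $\bar\theta_{t-1}'x_t+\psi(\gamma Z)$, with $\psi$ as in Lemma 4. Put $g(k)=\pi e^{\sqrt{k/k_*}}$, and let $h_t$ be the predictive probability that $Y_t=1$. For a request that is not exceptional,
$$h_t\le(1+o(1))e^\eta g(K_{t-1}).$$

The sum of $(Y_t-h_t)/g(K_{t-1})$ over such requests $t\le\tau$ is a martingale with variance at most $C\bar B/\pi=o(\bar B^2)$. By Lemma 9, exceptional requests contribute $o_p(K/\pi)=o_p(\bar B)$ to $\sum Y_t/g(K_{t-1})$. If $T(K)\le\bar B$, it follows that
$$B(K)\le\sum_{k=0}^{K-1}\frac1{g(k)}=\sum_{t\le\tau}\frac{Y_t}{g(K_{t-1})}\le e^\eta T(K)+o_p(\bar B).$$
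If instead $T(K)>\bar B$, then $T(K)>B(K)$. Finally $\bar B=O(B(K))$ and $\eta$ is arbitrary. $\square$

### 4.3 The Most Informative Cases

We can now compare finding with learning. An estimate $\hat\theta$ is a unit vector computed from the predictors and the requested labels. The greedy estimate is $\bar x/\|\bar x\|$. As $\kappa$ ranges over $(0,\infty)$, the budget $B(\kappa k_*)$ ranges over all fractions of $B_*$ between zero and one.

**Theorem 11** *Assume (3), let $\theta\sim N(0,I/d)$, and fix $\kappa,\varepsilon>0$.*

*(a) With $B(\kappa k_*)$ labels, every strategy and estimate satisfy*
$$\hat\theta'\theta\le\frac{\sqrt\kappa+o_p(1)}{\Delta\sqrt{2L}},$$
*and equality holds for the greedy rule and estimate.*

*(b) With $(1+\varepsilon)B_*$ labels, the greedy estimate has $\hat\theta'\theta\to1$ in probability, provided that $L=o(\Delta^2)$.*

*(c) Without that proviso, a greedy run followed by $o(B_*)$ further labels, using at most $(1+o_p(1))B_*$ in all, gives an estimate whose angle with $\theta$ is $o_p(1/\Delta)$.*

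**Proof:** (a) Let $t=B(\kappa k_*)$, and apply Section 4.2 with any $\kappa'>\kappa$. By Theorem 10, $t<\tau$ with probability tending to one. By (14), $\Delta z\|\bar\theta_t\|\le\sqrt{\kappa'}+o_p(1)$. The posterior variance of $\hat\theta'\theta$ is at most $1/d=o(\Delta^{-2}z^{-2})$, and this gives the inequality. For any $\kappa''<\kappa$, Theorem 7(a) shows that the greedy rule has found $\kappa''k_*$ rare cases by time $t$, with probability tending to one. Then (11) gives equality.

(b) By Theorem 7(a), at least $d$ rare cases have been found with probability tending to one. The right side of (10) is then $O(z/\Delta)=o(1)$.

(c) As before we may take $\|\theta\|=1$. By (3) we can choose $\lambda$ with $\log(\Delta L)=o(\lambda)$ and $\lambda=o(\min(\Delta,z))$. Run the greedy rule on half of the pool until it has found $\lambda^2k_*$ rare cases. Halving the pool changes $L$ by only $\log2$, so this costs at most $(1+o_p(1))B_*$. Let $v$ be the resulting direction and $\rho=\theta'v$. By (11) and (6), with probability tending to one,
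$$\frac{\lambda}{2\Delta z}\le\rho\le\frac{C\lambda(\Delta+z)}{\Delta^2z}=o(1/\Delta).$$

Put $a=\sqrt L$. In the other half of the pool, keep each case having $u=v'x\in[0,a]$ with probability $\varphi(a)/\varphi(u)$. Among the kept cases $u$ is uniform on $[0,a]$. Their expected number, $Na\varphi(a)/2$, is much larger than $B_*$. Label $B_*/\lambda$ of them, and let $\hat\theta$ be the direction of the average of $x-(v'x)v$ over the rare ones.

Write $\theta=\rho v+\sigma\tilde v$, where $\tilde v$ is a unit vector orthogonal to $v$. The probability that a case with $v'x=u$ is rare is $q(u)=Ep(\rho u+\sigma Z)$. This is nondecreasing with $Eq(Z)=\pi$, so $q(0)\le2\pi$. By Jensen's inequality,
$$\frac{q(u)}\pi=E_\nu\frac{\varphi((u-\rho s)/\sigma)}{\sigma\varphi(u)}\ge\exp\Big\{\frac{2\rho\Delta u-\rho^2(\Delta^2+1)-\rho^2u^2}{2\sigma^2}\Big\}.$$
At $u=\lambda/(8\Delta\rho)\le a/2$ the right side is at least $e^{\lambda/8-o(1)}$. So with probability tending to one, the second stage finds $k'\ge ck_*e^{\lambda/8}/\lambda$ rare cases.

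For such a case, $x-(v'x)v$ is strongly log-concave in $v^\perp$, because $\int_0^ap(\rho u+\sigma w)\,du$ is log-concave in $w$ by Prékopa's theorem. Its mean is a multiple of $\tilde v$. The identity $\sigma q'(u)=\rho E\{Zp(\rho u+\sigma Z)\}$ shows that this multiple is
$$\frac{\sigma\{q(a)-q(0)\}}{\rho\int_0^aq(u)\,du},$$
which is eventually at least $1/a$. The angle between $\hat\theta$ and $\tilde v$ is therefore $O_p(a\sqrt{d/k'})$, and this is $o_p(1/\Delta)$ by the choice of $\lambda$. The angle between $\tilde v$ and $\theta$ is $\arcsin\rho=o(1/\Delta)$. $\square$

## 5. Illustration

Take the noiseless model $Y=1\{\theta'X>c_0\}$ with $c_0$ known. Then $\pi=\bar\Phi(c_0)$, and $\Delta^2\sim2\log(1/\pi)$ as $\pi\to0$. Here rarity by itself makes the classes well separated.

**Corollary 12** *In the noiseless model, assume (3) and let $\theta\sim N(0,I/d)$. Then*
$$B_*\sim\frac{d}{4\pi\log^2(1/\pi)\,\log(N\pi/d)}.$$
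*Fix $\varepsilon>0$. With $(1-\varepsilon)B_*$ labels, every estimated direction is asymptotically orthogonal to $\theta$. With $(1+\varepsilon)B_*$ labels, one can find a half-space whose misclassification probability is $o_p(\pi)$.*

**Proof:** The lower bound is Theorem 11(a), applied to $\pm\hat\theta$. Two half-spaces at distance $c_0$ from the origin, at angle $\delta$, disagree on a set of Gaussian measure at most $\delta e^{-c_0^2/2}$, by Rice's formula for level crossings along the arc between their normals. This is $O(\delta\Delta\pi)$, so Theorem 11(c) applies. Normalizing $\theta$ moves its half-space by $o_p(1/\Delta)$, which affects a set of measure $o_p(\pi)$. $\square$

For example, let $\pi=d^{-a}$ and $N=d^b$, with $a>0$ and $b>a+1$. Then (3) holds and
$$B_*\sim\frac{d^{1+a}}{4a^2(b-a-1)\log^3d}.$$
Labelling at random takes about $d^{1+a}$ labels to find $d$ rare cases. The best possible adaptive saving is thus of order $\log^3d$, and ranking by the running mean achieves it with the right constant.

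## 6. Discussion

### 6.1 Why Exploration Does Not Help

Lemma 8 explains Owen's suggestion in this model. While the number $k$ of rare cases found is of order $k_*$, the posterior mean has length at most about $\Delta\sqrt{k/d}$, however the requests were chosen. The plain average already has that correlation with $\theta$. To first order, the only way to learn faster is therefore to find rare cases faster. Lemmas 4 and 9 give the converse: the rate of finding them is limited by the length of the posterior mean.

### 6.2 Selection Bias

The last term in (10) bounds the bias from finding cases that resemble those already found. It is negligible below the threshold, but it need not be negligible afterwards. That is why Theorem 11(c) uses a final step that is not greedy. Theorem 7(b) shows that the bias does not trap the unmodified rule, which reaches any fixed recall for $B_*$ plus a constant multiple of the oracle's cost at a slightly higher recall. We do not claim that this constant is one.

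### 6.3 Limitations

The results are first order limits, and the error terms may decay only logarithmically. The proofs need $\Delta\to\infty$. For bounded $\Delta$ the bias term in (10) has the same order as the noise when $k$ is of order $k_*$, and we expect a rule that uses the labelled common cases to be better by a constant factor.

We have also assumed a Gaussian pool with known mean and covariance. For other pools, infinitely imbalanced logistic regression replaces (1) by an exponential tilt. Whether the resulting greedy rule attains the same threshold is open.
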